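# Maximizing Set Functions by Submodular Decomposition: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Byrnes showed that every set function can be rescaled to the form $f-\delta$, with $f$ submodular and $\delta$ the cut function of a simple graph, and that a branch and bound algorithm with submodular subproblems then finds a global maximizer. We give a short, self-contained proof for the same algorithm and the same class of relaxations. Correctness follows by inspecting one node: the deepest at which a given set is feasible. No reachability argument, comparison of bounds between nodes, or uniqueness of the maximizer is needed. The argument also covers approximate subproblems, interrupted runs, and constraints given by a subset system.

## §1. Introduction

Differences of submodular functions model such tasks as feature selection and sensor placement [5, 7], and every function on the subsets of a finite set is such a difference [7]. Byrnes [2] made this the basis of an exact method. His main theorem, for a ground set of size $n$, has two parts. First, a positive multiple of any set function equals $f-\delta$, where $f$ is submodular and $\delta$ is a cut function. Second, given any such decomposition and any submodular upper bound of $f$ that is exact on sets of size at most one, his algorithm BB finds a global maximizer of $f-\delta$ by solving submodular maximization problems at no more than $2^n-n$ nodes.

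We prove the first part in Prop. 1 and the second in Props. 2–4. The main simplification concerns the second part. The original proof builds a target node from the optimal set, shows that this node is reachable, and then examines what happens when the algorithm does or does not reach it. We choose a node from among those actually created. For any set $A$, take the deepest node at which $A$ is feasible. Either that node's bound shows that $A$ is no better than the best set found, or the node evaluates $A$ itself.

The proof of the theorem uses no outside results. In §4 and §5 we apply it to the variants of BB, and in §6 we compare it with earlier arguments.

## §2. Background

Let $V$ be a set of size $n\ge1$. For $g:2^V\to\mathbb R$ and $A,B\subseteq V$, write
$$D_g(A,B)=g(A)+g(B)-g(A\cup B)-g(A\cap B).$$
The function $g$ is *submodular* if $D_g\ge0$ everywhere, and *modular* if $D_g=0$ everywhere. The *cut function* $\delta$ of a simple graph $G=(V,E)$ assigns to $A$ the number of edges with exactly one end in $A$. We write $K_n$ for the complete graph on $V$.

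The decomposition comes from adding a sufficiently large strictly submodular function, an idea found in [7], with combinatorial proofs in [1, 5]. The choice of $K_n$ is from [2].

**Prop. 1:** Let $\theta:2^V\to[-M,M]$ with $M>0$, let $\alpha\ge2M$, and let $\delta$ be the cut function of $K_n$. Then $f=\theta/\alpha+\delta$ is submodular.

Proof: If $A$ and $B$ are nested, then $D_f(A,B)=0$. Otherwise $a=|A\setminus B|$ and $b=|B\setminus A|$ are at least 1. Put $c=|A\cap B|$. Since $\delta(X)=n|X|-|X|^2$,
$$D_\delta(A,B)=(a+b+c)^2+c^2-(a+c)^2-(b+c)^2=2ab\ge2.$$
Hence $D_f(A,B)\ge2-4M/\alpha\ge0$. □

Positive scaling preserves maximizers. From now on, therefore, $\theta=f-\delta$, where $f$ is any submodular function and $\delta$ is the cut function of any simple graph $G=(V,E)$, complete or not.

## §3. The Branch and Bound Procedure

For non-empty $I\subseteq V$, let $G_I$ be $K_n$ with all edges inside $I$ deleted. These graphs are the possible nodes of the search, and $G_I$ has *depth* $n-|I|$.

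- If $|I|\ge2$, the *feasible* sets at $G_I$ are the subsets of $I$. The *children* of $G_I$ are the graphs $G_{I\setminus v}$ for $v\in I$.
- All singletons $I$ give the same node $K_n$. Its feasible sets are those of size at most one.

In both cases every subset of $I$ is feasible at $G_I$, and every feasible set is independent in $G_I$.

These are the nodes of [2]. There the root is edgeless, and a child is formed by joining one vertex of the maximum independent set to all other vertices. Indeed, $G_V$ is edgeless, $I$ is the only maximum independent set of $G_I$ when $|I|\ge2$, and joining $v\in I$ to all other vertices gives $G_{I\setminus v}$.

At a node $\hat G=(V,\hat E)$, let $\hat d(v)$ be the number of edges of $E\cap\hat E$ at $v$, and put $\hat\delta(A)=\sum_{v\in A}\hat d(v)$. Call $f_u$ *admissible* if it is submodular, $f_u\ge f$, and $f_u=f$ on sets of size at most one. Since $\hat\delta$ is modular, the objective $f_u-\hat\delta$ in step 1 below is submodular.

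**Alg. BB** (Byrnes [2])

Input: A decomposition $\theta=f-\delta$ and an admissible $f_u$.

Output: A maximizer of $\theta$.

Initialization: Set $Z=\emptyset$ and $z^*=\theta(\emptyset)$. Create the root $G_V$ as an open node.

Procedure: While there is an open node, choose any one and make a *pass* through steps 1–4. When none remains, return $Z$.

1) Find a feasible set $\hat V_1$ maximizing $f_u-\hat\delta$.

2) If the node is $G_I\ne K_n$, put $\hat V_2=I$. At $K_n$, put $\hat V_2=\hat V_1$.

3) Put $\hat\theta_1=(f_u-\hat\delta)(\hat V_1)$ and $\hat\theta_2=\max\{\theta(\hat V_1),\theta(\hat V_2)\}$.

4) Act as follows.

   a) If $\hat\theta_1\le z^*$, close the node. *(Pruning)*

   b) If $\hat\theta_2>z^*$, replace $Z$ by the better of $\hat V_1,\hat V_2$, and replace $z^*$ by $\hat\theta_2$. If also $\hat\theta_1=\hat\theta_2$, close the node. *(Fathoming)*

   c) Otherwise $\hat\theta_2\le z^*<\hat\theta_1$. Create as open nodes all children not created before, and close the current node. *(Branching)*

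A node that improves $Z$ without being fathomed stays open for another pass. One may instead branch on it at once, and the proofs below are unaffected. They also allow $f_u$ to change between passes.

**Prop. 2:** In every pass, $\theta(A)\le\hat\theta_1$ for each feasible $A$. At $K_n$ we have $\hat\theta_1=\hat\theta_2$, so step 4c never occurs there.

Proof: A feasible $A$ is independent in $\hat G$, so $\hat\delta(A)$ counts the edges of $E\cap\hat E$ with exactly one end in $A$. Thus $\hat\delta(A)\le\delta(A)$, and
$$\theta(A)\le(f_u-\hat\delta)(A)\le\hat\theta_1.$$
At $K_n$ the first inequality is an equality, because $E\subseteq\hat E$ and $|A|\le1$. There $\hat\theta_1=\theta(\hat V_1)\le\hat\theta_2\le\hat\theta_1$. □

**Prop. 3:** BB creates at most $2^n-n$ nodes and terminates.

Proof: There are $2^n-1$ non-empty sets $I$, and the $n$ singletons give one node. Each pass closes a node permanently or raises $z^*$ to another of the finitely many values of $\theta$. □

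**Prop. 4:** BB returns a global maximizer of $\theta$.

Proof: Fix $A\subseteq V$. Since $z^*=\theta(Z)$ never decreases, it suffices to find a moment at which $\theta(A)\le z^*$. Among the created nodes at which $A$ is feasible (the root is one), choose a deepest, and consider the moment it was closed.

If it was pruned or fathomed, then $\theta(A)\le\hat\theta_1\le z^*$.

If it branched, then it is some $G_I\ne K_n$ with $A\subseteq I$, and all its children have been created. Any $v\in I\setminus A$ would give a deeper node $G_{I\setminus v}$ at which $A$ is feasible. Hence $A=I=\hat V_2$, and $\theta(A)\le\hat\theta_2\le z^*$. □

This completes the proof of the main theorem.

## §4. Variants and Properties of the Procedure

Two admissible functions are studied in [2]. For the first, subtract a constant so that $f(\emptyset)=0$, and take $f_u(A)=\sum_{v\in A}f(\{v\})$. This bounds $f$ from above, because submodularity gives $f(A\cup\{v\})\le f(A)+f(\{v\})$ for $v\notin A$. Step 1 at $G_I\ne K_n$ then amounts to selecting the $v\in I$ with $f(\{v\})>\hat d(v)$.

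The second is $f_u=f$, for which one may prefer to solve step 1 approximately. Suppose $\theta\ge0$, so that $f_u-\hat\delta\ge0$ on feasible sets. At nodes other than $K_n$, let $\hat V_1$ attain at least a known fraction $\rho>0$ of the optimum, for instance by the local search of [3], and put
$$\hat\theta_1=\rho^{-1}(f_u-\hat\delta)(\hat V_1).$$
At $K_n$, solve step 1 exactly by checking its $n+1$ feasible sets. Prop. 2 remains true, and so Props. 3 and 4 hold with the same proofs.

The deepest node also gives the error bound for an interrupted run [2, Prop. 13].

**Prop. 5:** Stop BB at a time when all created nodes of depth at most $k$ are closed, where $k\ge0$. Let $\Delta$ be the largest value of $\hat\theta_1-\hat\theta_2$ in a pass that closed a node of depth $k$, or $0$ if there was no such pass. Then $\max\theta\le z^*+\Delta$.

Proof: Prop. 2 gives $\hat\theta_2\le\hat\theta_1$. Thus $\Delta\ge0$, and every pass ends with $\hat\theta_2\le z^*$. Given $A$, choose a deepest node at which $A$ is feasible among the created nodes of depth at most $k$. If its depth is less than $k$, the argument of Prop. 4 gives $\theta(A)\le z^*$. If its depth is $k$, then $\theta(A)\le\hat\theta_1\le\hat\theta_2+\Delta\le z^*+\Delta$. □

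## §5. Constrained Problems

Let $S\subseteq2^V$ be a non-empty *subset system*, that is, a family closed under taking subsets. Algorithm BBC of [2] makes two changes to BB. Feasible sets must also belong to $S$, and $\hat V_2$ is obtained by adding elements to $\hat V_1$ for as long as feasibility can be kept.

**Prop. 6:** BBC creates at most $2^n-n$ nodes and returns a maximizer of $\theta$ over $S$.

Proof: The set $Z$ starts at $\emptyset\in S$ and stays in $S$. The proofs of Props. 2 and 3 are unchanged. Apply the proof of Prop. 4 to $A\in S$. Only the equality $I=\hat V_2$ needs checking. At that point $I=A\in S$, so every subset of $I$ is feasible, and the extension of $\hat V_1$ ends at $I$. □

## §6. Conclusions

The theorem, the algorithms and their variants are due to Byrnes [2], and our Props. 1 and 2 are condensed forms of his estimates. The contribution here is the proof of correctness. He derives the form of the nodes by induction (Fact 6), proves reachability and injectivity (Props. 7 and 8), and then treats a unique maximizer by cases according to its size and whether its target node is reached (Prop. 10). The last step compares the relaxations at two different nodes. Writing the nodes as $G_I$ from the start reduces the structural facts to a check of definitions. Choosing a deepest created node removes the target, the reachability argument, the comparison of relaxations, the cases on size, and the uniqueness assumption.

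We know of no other correctness proof for BB. The arguments in [1, 5, 7] give decompositions, but their algorithms do not guarantee a global optimum. Kawahara and Washio [6] give a different exact algorithm, which uses the Lovász extension, simplicial subdivision and integer linear programs.

The usual proof for general branch and bound (see [9] for a general formulation) maintains that the open nodes cover an optimal solution until one has been found. For BB this invariant needs an extra argument, since step 4c may skip a child that was created through another parent and has already been closed. Prop. 4 maintains no such invariant and needs only that the child exists. Extremal choices of this kind are classical in graph search: Hart, Nilsson and Raphael [4] consider how far the closed nodes extend along an optimal path. Searching subsets by deleting one element at a time is also classical [8].

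The proof shows what each hypothesis does. The inequality $f_u\ge f$ justifies pruning and fathoming, and exactness on sets of size at most one settles the node $K_n$. Submodularity serves only to give structure to the subproblems.
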